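# Slow Drift in Stochastic GAN Training: From a Perfect Fit to Finitely Many Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Networks (GANs) are often seen to fit the data first and lose diversity afterwards. We prove that minibatch noise alone produces this sequence. Let $s$ and $\eta$ be the step sizes of the generator and the discriminator, and let $m$ be the batch size. Once the discriminator is fooled, its last layer keeps fluctuating, and the curvature of the generator loss turns these fluctuations into a deterministic drift over $m/(s\eta)$ iterations. We compute this drift for smooth networks in the limit of small steps. When the discriminator's features are fixed, the non-saturating GAN performs gradient descent on their variance, among the generators that fool the discriminator. For the particle model of GANs, we follow this descent to its end. For every positive data density and generic analytic features, the generated distribution concentrates on finitely many points, whose number is bounded independently of the data. This happens even if the initial generator is exact. If the discriminator is fast enough, it happens from every initial generator.

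## 1 Introduction

GANs (Goodfellow et al., 2014) can collapse after a long period of successful training (Brock et al., 2019). Gao & Li (2025) proposed that this is the normal course of training: a *fitting* phase is followed by a *collapse* phase, in which the generator's steepness drops. Their analysis of the second phase postulates the shape of the discriminator and covers one update. It leaves open why a converged GAN should move at all.

A second question is older. Arora et al. (2017) showed that a discriminator with $P$ parameters can be approximately fooled by a distribution with roughly $P\log P$ atoms. This does not say whether training finds such distributions or avoids them. The experiments of Arora & Zhang (2017) suggest that it finds them.

We show that one mechanism addresses both questions. Write the discriminator as $d=1/(1+e^{-\ell})$, where the logit $\ell$ is affine in a feature vector $\phi(x)$. The Non-Saturating GAN (NSGAN) moves its samples uphill on

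$$\log d=-\log 2+\ell/2-\ell^2/8+O(\ell^4).$$

At equilibrium, minibatch noise gives $\ell(x)$ the variance $\eta|\phi(x)|^2/(2m)$. The quadratic term therefore pushes samples toward small values of $|\phi|^2$. The discriminator can cancel only the part of this force that its features can express. The rest accumulates. Table 1 summarizes the outcome.

Table 1: The two phases of NSGAN in the particle model with fixed features.

| | **Fitting** | **Collapse** |
|---|---|---|
| Time scale | $1/s$ iterations | $m/(s\eta)$ iterations |
| Driving force | Mean of the logit | Variance of the logit |
| Generated distribution | Matches the feature means of the data | Keeps these means and concentrates on a null set, generically finite |
| Discriminator gradient | Decays to the noise level | Stays small |
| Generator Jacobian | Converges | Its determinant tends to zero in probability |

Our contributions are as follows.

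- **We derive the equation that governs a GAN after it has converged (theorem 4.1).** It holds for alternating minibatch updates, with all layers of both players trained.
- **We prove that fitting is followed by collapse (theorems 4.3 and 4.5).** In the particle model with fixed features, the total variation distance to the data tends to one and, generically, only finitely many points survive. For trigonometric features on the circle, their number lies between $P/2+1$ and $2P$.
- **We identify when the drift disappears (section 4.5).** In the same model, it vanishes exactly when the generator loss has no curvature at zero or the features lie on a sphere.

## 2 Technical Preliminaries and Basic Assumptions

This section describes the two players and the training algorithm, and then defines collapse. Samples live on the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The data distribution is $p$, the noise prior is $p_z$, and the generated distribution is $q=g_\#p_z$.

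### 2.1 The Discriminator

The logit is $\ell=\omega_0+\omega\cdot\phi_\psi$. Here $w=(\omega_0,\omega)\in\mathbb R^{1+P}$ is the last layer, and $\psi$ is the finite-dimensional vector of hidden weights. We usually write $\phi$ for $\phi_\psi$. The following assumption is in force throughout.

**Assumption 2.1.** *The features $\phi_\psi(x)\in\mathbb R^P$ are smooth in $(\psi,x)$ and centered: $\mathbb E_p\phi_\psi=0$ for all $\psi$.*

Centering amounts to subtracting the data mean before the last layer. It does not change the class of discriminators.

### 2.2 The Generator

We allow two kinds of generators. In both, $\mathcal V_\theta h$ is the update direction used to increase $\mathbb E_qh$.

- **Network.** The parameter $\theta$ is finite-dimensional and $\mathcal V_\theta h=\nabla_\theta\mathbb E\,h(g_\theta(z))$. The map $g_\theta(z)$ is smooth in $\theta$, and each derivative is bounded on bounded sets of $\theta$, uniformly in $z$.
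- **Particle model.** Here $g_\theta=(\mathrm{id}+\theta)\circ g_0$, where $g_0$ is a measurable initial generator. The displacement $\theta$ belongs to the Sobolev space $H^j(\mathbb T^n;\mathbb R^n)$, with an integer $j>n/2+1$, and $\mathcal V_\theta h=\nabla h\circ(\mathrm{id}+\theta)$. Every particle follows its own gradient, as in Yi et al. (2023) and Gao & Li (2025, theorem 4.1).

In both cases,

$$\langle h_1,h_2\rangle_\theta:=D_\theta(\mathbb E_qh_1)\,\mathcal V_\theta h_2$$

is a symmetric positive semidefinite form. In the particle model it equals $\mathbb E_q[\nabla h_1\cdot\nabla h_2]$. Following Gao & Li, the *steepness* of $g$ at $z$ is the spectral norm $\mathcal S_g(z)=\|J_g(z)\|_2$ of its Jacobian.

### 2.3 The Training Algorithm

The generator ascends $\mathbb E_qf(\ell)$, where $f$ is smooth, $f'>0$ and $f'(0)=1/2$. Put

$$\kappa=-4f''(0).$$

NSGAN has $f(\ell)=\log d$ and $\kappa=1$. The minimax GAN has $f(\ell)=-\log(1-d)$ and $\kappa=-1$.

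Fix $m\ge1$, $\tau>0$ and $\beta\ge0$, and let $\eta=\tau s$. All limits below are taken as $s\to0$ with $m,\tau,\beta$ fixed.

**Algorithm 1** (one iteration).

1. Draw $x_1,\dots,x_m\sim p$ and $\tilde x_1,\dots,\tilde x_m\sim q$ independently. Let $\hat L=\frac1m\sum_i[\log d(x_i)+\log(1-d(\tilde x_i))]$.
2. Update $(w,\psi)\leftarrow(w+\eta\nabla_w\hat L,\ \psi+\beta s\nabla_\psi\hat L)$.
3. With the new logit, update $\theta\leftarrow\theta+s\,\mathcal V_\theta(f\circ\ell)$. For a network, estimate $\mathcal V_\theta$ on a fresh minibatch.

Write $\xi=(\theta,\psi)$, and denote the iterates by $\xi_k,w_k,q_k$. With $L=\mathbb E\hat L$, the *mean-field flow* is

$$\dot w=\tau\nabla_wL,\qquad\dot\psi=\beta\nabla_\psi L,\qquad\dot\theta=\mathcal V_\theta(f\circ\ell).\tag{1}$$

### 2.4 Measuring Collapse

The collapse results need one more assumption, on the data and the initial features.

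**Assumption 2.2.** *The distribution $p$ has an almost everywhere positive density. The map $\phi$ is real analytic, and $1,\phi_1,\dots,\phi_P,|\phi|^2$ are linearly independent.*

Every Gaussian mixture, wrapped on the torus, is allowed. The independence condition says that $\phi(\mathbb T^n)$ lies in no hyperplane and on no sphere. By the *frozen particle model* we mean the particle model with $\theta_0=0$ and $\beta=0$, under assumption 2.2.

Define

$$\mathcal H=\{a|\phi|^2+\lambda\cdot\phi:\ a^2+|\lambda|^2=1\},\qquad\mathcal D(q)=\min_{h\in\mathcal H}\mathbb E_q|\nabla h|^2.$$

The function $\mathcal D$ is Lipschitz for the 1-Wasserstein distance. Each $h\in\mathcal H$ is analytic and nonconstant, so its critical set $\operatorname{Crit}h$ is closed and has volume zero. We have $\mathcal D(q)=0$ exactly when $q$ is carried by one of these sets.

**Definition 2.1.** *Let $0<\varepsilon<1$. A distribution $q$ is $\varepsilon$-collapsed if $\mathrm{TV}(q,p)>1-\varepsilon$ and, for some $h\in\mathcal H$,*

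$$q\{x:\operatorname{dist}(x,\operatorname{Crit}h)<\varepsilon\}>1-\varepsilon.$$

Both conditions are weakly open, and both hold when $\mathcal D(q)=0$. By compactness, there is $\delta_\varepsilon>0$ such that

$$\mathcal D(q)<\delta_\varepsilon\quad\Longrightarrow\quad q\text{ is }\varepsilon\text{-collapsed}.\tag{2}$$

## 3 The Fitting Phase: Mean-Field Dynamics

During the first $O(1/s)$ iterations, training follows (1). To describe its equilibria, set

$$e(\xi)=\mathbb E_q\phi,\qquad C(\xi)=(\mathbb E_p+\mathbb E_q)\,\phi\phi^\top,\qquad G_{il}(\xi)=\langle\phi_i,\phi_l\rangle_\theta,$$

$$B(\xi)\lambda=\big(\mathcal V_\theta(\lambda\cdot\phi),\ -\beta\nabla_\psi(\lambda\cdot e)\big),\qquad M=De\,B=G-\beta\,D_\psi e\,(D_\psi e)^\top.$$

Let $\mathcal O=\{\xi:M\succ0,\ C\succ0\}$ and $\mathcal E=\{\xi\in\mathcal O:e(\xi)=0\}$. At a point of $\mathcal E$, the best last layer is $w=0$, so the discriminator is completely fooled.

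We call an initialization *fitting* if (1) converges from it to some $(\xi_*,0)$ with $\xi_*\in\mathcal E$. In the particle model under assumption 2.2, an *exact* initialization, meaning $q_0=p$ and $w_0=0$, is fitting for all $\tau$ and $\beta$. Indeed, it is an equilibrium with $D_\psi e=0$, $C\succ0$ and $G\succeq\mathcal D(p)I\succ0$.

**Theorem 3.1** (Local convergence). *Let $\xi_*\in\mathcal E$. Every $(\xi_0,w_0)$ close enough to $(\xi_*,0)$ is fitting. The convergence is exponential, and $\xi$ moves by $O(|w_0|+|e(\xi_0)|)$.*

This is a version of the local stability results of Nagarajan & Kolter (2017) and Mescheder et al. (2018). A fast discriminator also gives a global alternative.

**Theorem 3.2** (Fitting or early collapse). *Consider the frozen particle model. Given $\delta>0$ and $w_0$, there is $\tau_0$ with the following property. For every $\tau\ge\tau_0$ and every $g_0$, either the initialization is fitting or (1) reaches $\mathcal D<\delta$ in finite time.*

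**What the mean-field flow predicts.** According to (1), a nearly exact generator stays nearly exact forever. The next section shows that algorithm 1 behaves differently, however small its steps are.

## 4 The Collapse Phase: Noise-Induced Dynamics

We first derive the drift along $\mathcal E$. We then prove that it leads to collapse, count the surviving points, and describe the effect on steepness.

### 4.1 The Slow Flow

On $\mathcal O$, define

$$b(\xi)=\big(-\kappa\,\mathcal V_\theta|\phi|^2,\ -\beta\nabla_\psi\operatorname{tr}C\big),\qquad\Pi=I-BM^{-1}De.$$

The *slow flow* from $\xi_*\in\mathcal E$ is the maximal solution in $\mathcal O$ of

$$\dot\xi(t)=\Pi b(\xi(t)),\qquad\xi(0)=\xi_*,\qquad0\le t<T_*\le\infty.\tag{3}$$

It stays in $\mathcal E$ because $De\,\Pi=0$. We write $g(t)$ and $q(t)$ for its generator and distribution. One iteration corresponds to the slow time

$$\alpha=\frac{s\eta}{16m}.$$

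**Theorem 4.1** (Dynamics after convergence). *Run algorithm 1, with either kind of generator, from a fitting initialization with limit $\xi_*$. For every $0<T<T_*$,*

$$\max_{s^{-1}\log^2(1/s)\le k\le T/\alpha}\Big(\|\xi_k-\xi(k\alpha)\|+s^{-1/3}|w_k|\Big)\longrightarrow0\quad\text{in probability}.$$

The formula is simple because of an exact cancellation. To leading order, the stationary covariance of $\omega$ is $\frac{\eta}{2m}I$, whatever the data and the generator are, and $\omega$ is uncorrelated with $e$. The oscillation between the two players therefore contributes no drift of its own.

**Corollary 4.2** (NSGAN descends the feature variance). *Let $h_t=|\phi|^2-\lambda_t\cdot\phi$, where $\lambda_t$ is determined by $\langle h_t,\phi_i\rangle_{\theta(t)}=0$ for all $i$. If $\beta=0$, then*

$$\dot\theta=-\kappa\,\mathcal V_\theta h_t,\qquad\frac{d}{dt}\big(\mathbb E_{q(t)}-\mathbb E_p\big)|\phi|^2=-\kappa\langle h_t,h_t\rangle_\theta.\tag{4}$$

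*If $q(0)=p$, then (4) holds at $t=0$ for every $\beta\ge0$.*

So even when all layers are trained, an exact fit is lost whenever $\kappa\langle h_0,h_0\rangle_\theta\ne0$. The size of the loss does not shrink with the step size.

### 4.2 From Fitting to Collapse

We now state the main result.

**Theorem 4.3** (Fitting is followed by collapse). *Consider the frozen particle model with $\kappa\ne0$, and let $0<\varepsilon<1$. In (i) and (ii), assume that the initialization is fitting.*

*(i) **Fit.** If $q_0$ has a density, so does $q(0)$. Moreover, $\mathrm{TV}(q_k,q(0))\to0$ in probability whenever $k\ge s^{-1}\log^2(1/s)$ and $k\alpha\to0$.*

*(ii) **Collapse.** We have $\mathcal D(q(t))\to0$ as $t\to T_*$. There is $0<t_\varepsilon<T_*$ such that, for each $T\in(t_\varepsilon,T_*)$, with probability tending to one, all iterates with $t_\varepsilon\le k\alpha\le T$ are $\varepsilon$-collapsed.*

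*(iii) **Every initial generator.** Suppose that the initialization is fitting, or that $g_0$ is arbitrary and $\tau\ge\tau_0(\delta_\varepsilon,w_0)$. With probability tending to one, $q_k$ is $\varepsilon$-collapsed for some*

$$k\le\frac{32\,\|\phi\|_\infty^2}{|\kappa|\,\delta_\varepsilon}\cdot\frac{m}{s\eta}.$$

From an exact initialization, $\mathrm{TV}(q_k,p)$ thus goes from $0$ to more than $1-\varepsilon$ on the time scale $m/(s\eta)$. Throughout this passage, $d$ is uniformly close to $1/2$.

The phenomenon does not require an infinite-dimensional generator or exactly frozen features.

**Corollary 4.4** (Finitely many parameters). *Suppose that assumption 2.2 holds, $\kappa\ne0$ and $(g_0)_\#p_z=p$. Let $(\Psi_i)$ be an orthonormal basis of $L^2(p_z;\mathbb R^n)$ consisting of bounded functions. Train the network $g_\theta=g_0+\sum_{i\le r}\theta_i\Psi_i$ from $\theta=0$ and $w=0$. For each $\varepsilon$ there is $t>0$ such that, for all large $r$ and then all small $\beta\ge0$, the distribution $q_{\lfloor t/\alpha\rfloor}$ is $\varepsilon$-collapsed with probability tending to one.*

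### 4.3 The Number of Surviving Points

**Theorem 4.5** (Collapse onto finitely many points). *Let $p$ have an almost everywhere positive density.*

*(i) Let $n=1$ and let $P$ be even. Suppose that $1,\phi_1,\dots,\phi_P$ span the trigonometric polynomials of degree at most $P/2$. In the setting of theorem 4.3(ii), every weak limit point of $q(t)$ as $t\to T_*$ consists of at least $P/2+1$ and at most $2P$ atoms.*

*(ii) Let $P>n$, and let $\phi^0:\mathbb T^n\to\mathbb R^P$ be analytic. For Lebesgue-almost every $\mathbb R^P$-valued trigonometric polynomial $u$ of degree at most $P+2$, the centered version $\phi$ of $\phi^0+u$ satisfies assumption 2.2, and*

$$N_\phi:=\sup_{h\in\mathcal H}\#\operatorname{Crit}h<\infty.$$

*Neither the exceptional set nor $N_\phi$ depends on $p$. Moreover, every minimizer of $\mathbb E_q|\phi|^2$ subject to $\mathbb E_q\phi=0$ has at most $P+1$ atoms.*

**Consequences for mode coverage.** Suppose that the data have $N$ modes with centers at least $\Delta$ apart, and take $\varepsilon<\Delta/4$. A ball of radius $\varepsilon$ meets at most one of the $\Delta/4$-balls around the centers. Hence an $\varepsilon$-collapsed generator gives total mass less than $\varepsilon$ to at least $N-N_\phi$ of these balls. This holds however large $N$ is, and even if all modes were initially reproduced exactly.

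### 4.4 Steepness During Collapse

**Proposition 4.6** (Typical and maximal steepness). *In theorem 4.3(ii), let $p_z=\mathcal N(0,I_n)$, let $g_0$ be $C^1$, and let $q_0$ have a density. As $t\to T_*$, we have $\det J_{g(t)}(z)\to0$ in probability over $z$. For $n=1$, this says that $\mathcal S_{g(t)}(z)\to0$ in probability. If $N_\phi<\infty$ and $\phi$ has no zero, then $\sup_z\mathcal S_{g(t)}(z)\to\infty$ in every dimension.*

The convergence in theorem 4.1 takes place in $H^j\subset C^1$, so the Jacobians of the iterates follow those of $g(t)$.

**A solvable example.** Take NSGAN with $n=P=1$, $\phi=\sin x$, uniform data and an exact initialization. By symmetry $\lambda_t=0$, and each particle solves $\dot x=-\sin2x$. Thus $\tan x(t)=e^{-2t}\tan x(0)$, and the steepness is multiplied by

$$\frac{e^{-2t}}{\cos^2x(0)+e^{-4t}\sin^2x(0)}.$$

The distribution converges to $(\delta_0+\delta_\pi)/2$. Steepness decays like $e^{-2t}$ everywhere except at the two basin boundaries, where it grows like $e^{2t}$.

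### 4.5 Early Stopping and Removing the Drift

Theorem 4.3(i) justifies early stopping: any iteration with $s^{-1}\log^2(1/s)\le k\ll m/(s\eta)$ returns the fitted distribution.

Detecting the end of this window needs care. The rule of Gao & Li (2025) looks for a large value of $|\nabla d/d|$, or for a large relative drop in steepness within one iteration. In the range of theorem 4.1, for the particle model, these quantities are $O(s^{1/3})$ and $O(s^{4/3})$. Neither reaches a fixed threshold. By (4), the feature variance $\mathbb E_q|\phi|^2$ does reveal the drift.

Equation (4) also gives two ways to remove the drift when $\beta=0$. One is to take $\kappa=0$, for instance with the logit loss $f(\ell)=\ell/2$ (Sønderby et al., 2017). The other is to place the features on a sphere, which makes $h_t$ constant. In either case the slow flow is constant, and the fit survives for any fixed multiple of $m/(s\eta)$ iterations. Within the frozen particle model, these are exactly the two cases obtained by dropping $\kappa\neq0$ or the independence of $|\phi|^2$, so both hypotheses of theorem 4.3 are necessary.

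## 5 Related Work

**Low-support equilibria.** Arora et al. (2017) established the existence of approximate equilibria with small support, and Liu et al. (2017) related restricted discriminators to moment matching. These results concern the objective. Theorems 4.3 and 4.5 concern selection: training leaves the true distribution for such an equilibrium. Theorem 4.5(i) proves, in one dimension, the linear growth of support size with discriminator size that Arora & Zhang (2017) observed.

**Dynamics of mode collapse.** Becker et al. (2022) found stable bad equilibria for kernel discriminators. Durr et al. (2022) studied a collapse transition caused by coupling between particles. Wang et al. (2019) found noise-dependent success and failure regimes in a solvable linear model. Yazici et al. (2020) reported that mode drop nearly disappears when stochasticity is removed, which agrees with our mechanism. We are not aware of an earlier proof that arbitrarily small steps carry an exact, locally stable generator to a finitely supported one for general data.

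**Noise-induced drift.** Limits of noisy systems along a manifold of equilibria go back to Katzenberger (1991). Blanc et al. (2020) and Li et al. (2022) used this viewpoint to explain implicit regularization in supervised learning. We borrow it, along with the perturbed test function method (Papanicolaou et al., 1977). The Lyapunov function for theorem 3.2 has a form familiar from minimax optimization (Yang et al., 2020). What is new here is the explicit drift of the GAN game, its gradient structure, and its consequences for collapse.

## 6 Conclusion

Mean gradients make a GAN fit, and the fluctuations of its discriminator then make it collapse. In the frozen particle model, this holds for every positive data density and generically ends in finitely many points.

The results have definite limits. They concern plain stochastic gradient updates, centered features and small steps. Complete collapse is proved for fixed or slowly trained features. For rapidly trained features, we obtain the slow flow and the loss of an exact fit, but not the endpoint. If $T_*$ is finite, we do not describe training after that time. Finally, the collapse proved here is gradual, and we do not claim that it accounts for the abrupt gradient spikes observed by Gao & Li.

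**Roadmap.** Appendices A.1 and A.2 collect the basic estimates. The remaining subsections prove the results in the order in which they were stated.

## A Proofs to Theorems

### A.1 Regularity

The letter $K$ denotes constants independent of $s$ and $k$. The space $H^j$ is an algebra embedded in $C^1$, and it satisfies the Moser estimate (Taylor, 2011, chapter 13, section 3)

$$\|v\circ(\mathrm{id}+\theta)\|_{H^j}\le K(\|\theta\|_\infty)\,\|v\|_{C^j}(1+\|\theta\|_{H^j}).\tag{5}$$

By (5) and Taylor's formula, $\theta\mapsto v\circ(\mathrm{id}+\theta)$ is smooth when $v$ is smooth. So, for both kinds of generators, $\xi$ lies in a Hilbert space, and $e,B,C,M,b$ and the vector field in (1) are smooth, with all derivatives bounded on bounded sets.

Call a set of $\xi$'s *regular* if it is bounded and $M,C$ are uniformly positive definite on it. Compact subsets of $\mathcal O$ are regular, and so are small neighborhoods of regular sets.

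**Lemma A.1.** *Suppose that $\dot\theta=v_t\circ(\mathrm{id}+\theta)$ on $[0,T)$, with $T\le\infty$ and $\int_0^T\|v_t\|_{C^j}dt<\infty$. Then $\theta$ converges in $H^j$ as $t\to T$. If $\mathrm{id}+\theta$ is initially a $C^1$ diffeomorphism, it remains one, including in the limit.*

*Proof.* The norm $\|\theta\|_\infty$ stays bounded. By (5) and Grönwall's inequality, so does $\|\theta\|_{H^j}$. Hence $\|\dot\theta\|_{H^j}$ is integrable. Distances between particles change by at most the factor $\exp(K\int\|v_t\|_{C^1}dt)$, in either direction. A bi-Lipschitz $C^1$ self-map of the torus is a diffeomorphism. $\square$

### A.2 One Iteration Near Equilibrium

Put $y=(\omega_0,\omega,e)$ and $\rho=|y|+\sqrt s$. We write $\Delta$ for an increment over one iteration, and $\mathbb E_k$ for expectation given the current state. Define

$$A=\begin{pmatrix}-\frac\tau2&0&0\\0&-\frac\tau4C&-\frac\tau2I\\0&\frac12M&0\end{pmatrix},\qquad\Gamma=\operatorname{diag}\Big(0,\frac{\tau^2}{4m}C,0\Big),\qquad\Sigma=\frac1{2m}\operatorname{diag}(0,\tau I,M),$$

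and the following quadratic form in $w$:

$$Q(\xi)[w]=-\tfrac18\big(\kappa\,\mathcal V_\theta(\ell^2),\ \beta\nabla_\psi(\mathbb E_p+\mathbb E_q)\ell^2\big).$$

**Lemma A.2.** *Uniformly for bounded $\xi$, $|y|\le1$ and $s\le1$,*

$$\|\Delta\xi\|\le Ks\rho,\qquad\mathbb E_k\Delta\xi=\tfrac s2B\omega+sQ[w]+O(s\rho^3),\tag{6}$$

$$|\Delta y|\le Ks,\qquad\mathbb E_k\Delta y=sAy+O(s\rho^2),\qquad\mathbb E_k\,\Delta y\,\Delta y^\top=s^2\Gamma+O(s^2\rho).\tag{7}$$

*Proof.* We use the Taylor expansions

$$f(\ell)=f(0)+\tfrac12\ell-\tfrac\kappa8\ell^2+O(|w|^3),$$

$$L=-2\log2-\tfrac12\omega\cdot e-\tfrac18(\mathbb E_p+\mathbb E_q)\ell^2+O(|w|^4),$$

which may be differentiated. By centering, $(\mathbb E_p+\mathbb E_q)\ell^2=2\omega_0^2+2\omega_0\,\omega\cdot e+\omega^\top C\omega$. Differentiating $L$ in $w$ gives the first two rows of the mean in (7). Differentiating it in $\psi$ gives the $\psi$-component of the mean in (6).

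Both $\nabla_\psi\hat L$ and the generator's update vanish when $w=0$, for every minibatch. Since $|\Delta w|\le Ks$, this gives $\|\Delta\xi\|\le Ks\rho$.

Step 3 uses the updated discriminator. This changes the mean of $\mathcal V_\theta(f\circ\ell)$ by

$$O\big(|\mathbb E_k\Delta w|+|\mathbb E_k\Delta\psi|+s^2\big)=O(s\rho)=O(\rho^3).$$

The expansion of $f$ now completes (6). Next, $\Delta e=De\,\Delta\xi+O(s^2\rho^2)$ gives the last row of the mean in (7).

Finally, $\Delta\omega_0$ and $\Delta e$ are $O(s\rho)$, while

$$\Delta\omega=\frac\eta{2m}\sum_{i=1}^m\big(\phi(x_i)-\phi(\tilde x_i)\big)+O(s\rho).$$

The sum has second moment $mC+O(|e|^2)$. This proves the last estimate. $\square$

**Lemma A.3.** *On $\mathcal O$, all eigenvalues of $A$ have negative real part, and $\int_0^\infty e^{tA}\Gamma e^{tA^\top}dt=\Sigma$.*

*Proof.* An eigenvector $(\omega,e)$ of the lower block, with eigenvalue $\zeta$, has $\omega\ne0$ and satisfies $\zeta^2\omega+\frac\tau4\zeta C\omega+\frac\tau4M\omega=0$. Taking the Hermitian product with $\omega$ gives a quadratic equation with positive coefficients. Hence $\operatorname{Re}\zeta<0$. Since $M$ is symmetric, direct multiplication gives $A\Sigma+\Sigma A^\top+\Gamma=0$. The integral is the unique solution of this equation. $\square$

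Let $R(\xi)[y]$ be a quadratic form in $y$ with values in a Hilbert space. Assume that its coefficients are smooth in $\xi$ and bounded, together with their derivatives, on regular sets. Define

$$U_R(\xi,y)=\int_0^\infty R(\xi)[e^{tA(\xi)}y]\,dt,\qquad\bar R(\xi)=\mathbb E\,R(\xi)[Y],\quad Y\sim\mathcal N(0,\Sigma(\xi)).$$

**Lemma A.4.** *Uniformly on a regular set, for $|y|\le1$ and small $s$,*

$$\|\Delta U_R\|\le Ks\rho,\qquad\mathbb E_k\Delta U_R=-sR[y]+s^2\bar R+O(s\rho^3).\tag{8}$$

*Proof.* On a regular set, $A$ ranges within a compact set of stable matrices. So $U_R$ is quadratic in $y$, with coefficients as regular as those of $R$. The change in $\xi$ contributes $O(s\rho^3)$ by (6). At fixed $\xi$, the increment is $D_yU_R\,\Delta y+U_R(\xi,\Delta y)$. Now apply (7), the identity $D_yU_R\,Ay=-R[y]$, and lemma A.3. $\square$

Let $W=U_R$ for $R[y]=|y|^2$. On a regular set, $W$ is comparable to $|y|^2$. By (8), there are $\mu,r_1>0$ such that, whenever $W\le r_1$,

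$$|\Delta W|\le Ks\rho,\qquad\mathbb E_k\Delta W\le-\mu sW+Ks^2.\tag{9}$$

### A.3 Proof of Theorem 3.1

Work in a regular ball around $\xi_*$. Along (1), the expansions above give $\dot y=Ay+O(|y|^2)$ and $\|\dot\xi\|\le K|y|$. Therefore $\dot W=-|y|^2+O(|y|^3)$.

If $y$ is initially small, it decays exponentially as long as $\xi$ remains in the ball. During this time, the path of $\xi$ has length at most $K|y_0|$. Starting close enough to $(\xi_*,0)$, the path never leaves the ball, and it converges exponentially to a point of $\mathcal E$. $\square$

### A.4 Proof of Theorem 3.2

The flow is global, by lemma A.1 and the bound $|\dot w|\le K\tau$. Suppose that $\mathcal D(q)\ge\delta$ along it. Then $G\succeq\delta I$. No constant below depends on $\tau$ or $g_0$.

**(i) Coercivity.** Uniformly over $\{q:\mathcal D(q)\ge\delta\}$, we claim that

$$L(w,q)\le-\mathbb E_p\ell_--\mathbb E_q\ell_+\le-c|w|\tag{10}$$

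for some $c>0$. The first inequality is elementary. Suppose that the middle expression vanishes. Then $\ell\ge0$ everywhere, since $p$ has full support, and $q$ is carried by the zeros of $\ell$. These zeros are critical points. Thus $\omega^\top G\omega=0$, which forces $\omega=0$ and then $\omega_0=0$. Compactness and homogeneity prove (10).

The term $\mathbb E_p\log d$ makes $L$ strongly concave in $w$ on each ball, uniformly in $q$. So $L(\cdot,q)$ has a unique maximizer $w^*$, and $|w^*|\le2\log2/c$. Optimality in $\omega_0$ reads $\mathbb E_p(1-d^*)=\mathbb E_qd^*$. Hence $\ell^*$ has a zero, and

$$|\omega_0^*|\le\|\phi\|_\infty|\omega^*|.\tag{11}$$

**(ii) A Lyapunov function.** Set $v=w-w^*$ and

$$F=[L(w^*,q)-L(0,q)]+[L(w^*,q)-L(w,q)].$$

Both brackets are nonnegative. Initially $F\le F_0$, with $F_0$ depending only on $w_0$ and $\phi$. By (10), $F\le F_0$ implies $|w|\le R_0:=(F_0+2\log2)/c$.

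We estimate $\dot F$ while $|w|\le R_0+1$. For a fixed last layer $w'$, the motion of $q$ changes $L(w',q)$ at the rate $-I(w')$, where

$$I(w')=\mathbb E_q\big[d_{w'}\,f'(\ell_w)\,\nabla\ell_{w'}\cdot\nabla\ell_w\big].$$

We have $I(w)\ge c_1|\omega|^2$ and $|I(w^*)-I(w)|\le K|\omega||v|$. Since $\nabla_wL(w^*,q)=0$,

$$\dot F=-2I(w^*)+I(w)-\tau|\nabla_wL|^2\le-c_1|\omega|^2+2K|\omega||v|-c_2\tau|v|^2.$$

For large $\tau$, this is at most $-\frac{c_1}2(|\omega|^2+|v|^2)$. In particular, $|w|\le R_0$ for all time.

**(iii) Convergence.** By strong concavity, $F$ is comparable to $|w^*|^2+|v|^2$. By (11), it is at most $K(|\omega|^2+|v|^2)$. So $F$, $w$ and $w^*$ decay exponentially. Lemma A.1 shows that $\theta$ converges. Also $e=-2\nabla_\omega L(0,q)=O(|w^*|)\to0$. At the limit, $G\succeq\delta I$ and $C\succeq\mathbb E_p\phi\phi^\top\succ0$. The initialization is therefore fitting. $\square$

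### A.5 Proof of Theorem 4.1

Choose $r_0>0$ such that the $2r_0$-neighborhood of $\{\xi(t):0\le t\le T\}$ is regular. Take the constants in (6)–(9) for this set. Fix a small $\epsilon>0$. The constants $K$ in steps (ii)–(iv) do not depend on $\epsilon$.

**(i) Following the mean-field flow.** Choose a time $T_0$ at which the solution of (1) satisfies

$$\|\xi-\xi_*\|<\epsilon^2,\qquad W<\epsilon^4.\tag{12}$$

Near this solution on $[0,T_0]$, the increments of algorithm 1 are $O(s)$. Their conditional means equal $s$ times the vector field in (1), up to $O(s^2)$. The accumulated martingale has second moment $O(s)$. By the inequalities of Doob and Grönwall, the iterates converge to the solution uniformly on $[0,T_0]$, in probability. Thus (12) holds at $k_0=\lfloor T_0/s\rfloor$ with probability tending to one. We condition on such a state.

**(ii) Reaching the noise level.** Let $k_1=k_0+\lceil\log(1/s)/(\mu s)\rceil$. Let $\nu$ be the first $k\ge k_0$ with $W_k>r_1$ or $\|\xi_k-\xi_*\|>r_0$. By (9),

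$$\mathbb E[W_k;\nu>k]\le(1-\mu s)^{k-k_0}\epsilon^4+Ks,\qquad\mathbb EW_{k_1\wedge\nu}\le\epsilon^4+Ks\log(1/s).$$

The first bound and (6) give

$$\mathbb E\sum_{k_0\le k<k_1\wedge\nu}\|\Delta\xi_k\|\le K\epsilon^2+K\sqrt s\log(1/s).$$

By Markov's inequality, with probability at least $1-K\epsilon-o(1)$,

$$\nu>k_1,\qquad\|\xi_{k_1}-\xi_*\|\le2\epsilon,\qquad W_{k_1}\le s^{9/10}.$$

We condition on such a state. Note that $k_1\alpha\to0$, and that $k_1\le s^{-1}\log^2(1/s)$ for small $s$.

**(iii) Staying at the noise level.** Let $k_2=\lfloor T/\alpha\rfloor=O(s^{-2})$. Let $\sigma$ be the first $k\ge k_1$ at which

$$W_k>s^{4/5},\quad\text{or}\quad\|\xi_k-\xi(k\alpha)\|>r_0,\quad\text{or}\quad k=k_2.$$

Up to and including time $\sigma$, we have $\rho\le Ks^{2/5}$. Use (9), the bound $\rho^2\le K(W+s)$, and $\exp u\le1+u+u^2$ for $|u|\le1$. For a small fixed $a>0$ and $k<\sigma$, they give

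$$\mathbb E_k\exp(a\Delta W/s)\le1-\tfrac12a\mu W+Ks.$$

Consequently $X=\exp(aW/s)$ satisfies

$$\mathbb E_k\Delta X\le sX\big(K-\tfrac\mu2\log X\big)\le K's.$$

Optional stopping yields

$$\mathbb P(W_\sigma>s^{4/5})\le\big(\exp(as^{-1/10})+K/s\big)\exp(-as^{-1/5})\longrightarrow0.\tag{13}$$

**(iv) Identifying the drift.** Put $\Lambda=BM^{-1}$ and $\Phi(\xi)=\xi-\Lambda(\xi)e(\xi)$. Then $D\Phi\,v=\Pi v-(D\Lambda[v])e$, and $\Pi B=0$. By (6),

$$\mathbb E_k\Delta\Phi=sR[y]+O(s\rho^3),\qquad R[y]:=\Pi Q[w]-\tfrac12\big(D\Lambda[B\omega]\big)e.$$

Under $\mathcal N(0,\Sigma)$, the coordinates $\omega$ and $e$ are independent and centered, so the second term has mean zero. Also $\omega_0=0$ and $\mathbb E\,\ell(x)^2=\frac\tau{2m}|\phi(x)|^2$. Hence $\bar R=\frac\tau{16m}\Pi b$, that is, $s^2\bar R=\alpha\Pi b$.

For this $R$, let $Z=\Phi+U_R$. By (8),

$$\|Z-\xi\|\le K\rho,\qquad\|\Delta Z\|\le Ks\rho,\qquad\mathbb E_k\Delta Z=\alpha\,\Pi b(\xi_k)+O(s\rho^3).$$

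Sum from $k_1$ to $\sigma$. The remainders add up to $O(s^{-2}\cdot s\cdot s^{6/5})=O(s^{1/5})$. The martingale part has second moment $O(s^{-2}\cdot s^2\cdot s^{4/5})=O(s^{4/5})$. By Doob's inequality, uniformly for $k_1\le k\le\sigma$,

$$\xi_k=\xi_{k_1}+\alpha\sum_{i=k_1}^{k-1}\Pi b(\xi_i)+o_{\mathbb P}(1).$$

Comparing with (3) by Grönwall's inequality gives

$$\max_{k_1\le k\le\sigma}\|\xi_k-\xi(k\alpha)\|\le K\epsilon+o_{\mathbb P}(1).$$

If $K\epsilon<r_0$, this and (13) show that $\sigma=k_2$ with conditional probability tending to one. On that event, $|w_k|\le Ks^{2/5}$ throughout. Letting $s\to0$ and then $\epsilon\to0$ completes the proof. $\square$

### A.6 Proof of Corollary 4.2

If $\beta=0$, then $M=G$, and the $\theta$-component of $\Pi b$ is $-\kappa\mathcal V_\theta h_t$. Orthogonality gives $\langle|\phi|^2,h_t\rangle_\theta=\langle h_t,h_t\rangle_\theta$, which proves (4).

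If $q(0)=p$, then $e(\theta(0),\psi)=0$ for all $\psi$, so $D_\psi e=0$. Thus $\dot\theta(0)$ does not depend on $\beta$. The $\psi$-derivative of $(\mathbb E_{q(0)}-\mathbb E_p)|\phi_\psi|^2$ also vanishes, so (4) holds at $t=0$. $\square$

### A.7 Proof of Theorem 4.3

**(i)** By theorem 3.1, $w$ decays exponentially along a fitting trajectory. By lemma A.1, $\mathrm{id}+\theta(0)$ is a $C^1$ diffeomorphism, so $q(0)$ has a density. In the stated window, theorem 4.1 gives $\theta_k\to\theta(0)$ in $C^1$, in probability. The pushed-forward densities then converge in $L^1$. For a continuous initial density this follows from the change of variables formula, and the general case follows by approximation in $L^1$.

**(ii)** The coefficient of $|\phi|^2$ in $h_t$ is one, and $\nabla h_t$ is an orthogonal projection of $\nabla|\phi|^2$ in $L^2(q(t))$. Therefore

$$\mathcal D(q(t))\le\mathbb E_{q(t)}|\nabla h_t|^2\le\big\|\nabla|\phi|^2\big\|_\infty^2.$$

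The upper bound shows that $q(t)$ is Lipschitz in time for the 1-Wasserstein distance. So $t\mapsto\mathcal D(q(t))$ is Lipschitz. The lower bound and (4) give

$$\int_0^{T_*}\mathcal D(q(t))\,dt\le\|\phi\|_\infty^2/|\kappa|.\tag{14}$$

If $T_*=\infty$, these two facts imply $\mathcal D(q(t))\to0$.

If $T_*<\infty$, then $\mathcal D(q(t))$ has a limit. Suppose that it is positive. Since $G\succeq\mathcal D(q(t))I$, the multipliers $\lambda_t$ stay bounded. By lemma A.1, $\theta(t)$ converges in $H^j$. Its limit has $G\succ0$ and $C\succeq\mathbb E_p\phi\phi^\top\succ0$, so it belongs to $\mathcal O$. This contradicts the maximality of $T_*$.

In both cases, choose $t_\varepsilon>0$ with $\mathcal D(q(t))\le\delta_\varepsilon/2$ on $[t_\varepsilon,T_*)$. Theorem 4.1 and (2) finish the argument.

**(iii)** Suppose first that the initialization is fitting, and let $T_1=2\|\phi\|_\infty^2/(|\kappa|\delta_\varepsilon)$. There is a positive $t<\min(T_1,T_*)$ with $\mathcal D(q(t))<\delta_\varepsilon$. This follows from (ii) if $T_*\le T_1$, and from (14) otherwise. Apply theorem 4.1 at $k=\lfloor t/\alpha\rfloor$, and note that $T_1/\alpha$ is the stated bound.

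If the initialization is not fitting, theorem 3.2 shows that (1) reaches $\mathcal D<\delta_\varepsilon$ in finite time. By the finite-time approximation in step (i) of appendix A.5, so do the iterates, within $O(1/s)$ iterations and with probability tending to one. $\square$

### A.8 Proof of Corollary 4.4

Let $\mathsf P_r$ be the orthogonal projection onto the span of $\Psi_1,\dots,\Psi_r$, and let $\mathsf P_\infty=I$. Write $u=g-g_0\in L^2(p_z;\mathbb R^n)$. For $\beta=0$, the slow flow is $\dot u=F_r(u)$. Here $F_r(u)$ is $-\kappa$ times the component of $\mathsf P_r[(\nabla|\phi|^2)(g_0+u)]$ orthogonal to the $P$ vectors $\mathsf P_r[\nabla\phi_i(g_0+u)]$. The case $r=\infty$ is the particle model.

By theorem 4.3, choose $0<t<T_*$ at which the particle flow is $\varepsilon$-collapsed. Its trajectory on $[0,t]$ is compact in $L^2$. All the vectors above are Lipschitz functions of $u$, uniformly in $r$, and they converge uniformly on this trajectory as $r\to\infty$. For large $r$, the Gram matrices of the $P$ vectors are therefore uniformly invertible on a fixed neighborhood of the trajectory. There the fields $F_r$ are uniformly Lipschitz, and on the trajectory they converge uniformly to $F_\infty$.

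By Grönwall's inequality, the slow flow for large $r$ exists up to time $t$ and converges to the particle flow. Being $\varepsilon$-collapsed is an open condition, so it holds at time $t$ for large $r$. For fixed $r$, equation (3) depends continuously on $\beta$, so the same is true for small $\beta$. Theorem 4.1 transfers the conclusion to the iterates. $\square$

### A.9 Proof of Theorem 4.5

**(i)** A limit point $q$ has $\mathcal D(q)=0$. It is thus carried by the zeros of $h'$, for a nonconstant trigonometric polynomial $h$ of degree at most $P$. There are at most $2P$ such zeros.

Also $\mathbb E_q\phi=0$, so $q$ and $p$ agree on trigonometric polynomials of degree at most $P/2$. If $q$ had at most $P/2$ atoms $a_i$, then $\prod_i(1-\cos(x-a_i))$ would have mean zero under $q$ and positive mean under $p$. This is a contradiction.

**(ii)** Translating $\phi$ does not change the span of $1,\phi_1,\dots,\phi_P,|\phi|^2$. So we may ignore centering when studying critical sets, and these do not depend on $p$.

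Let $\mathcal P$ be the space of perturbations, and put $r=P+2$. Elements of $\mathcal P$ can take arbitrary values and first derivatives at any $r$ distinct points $x_1,\dots,x_r$. To see this, use the functions

$$\prod_{l\ne i}\ \sum_{c=1}^n\big(1-\cos(x^c-x_l^c)\big),$$

together with their products with $\sin(x^c-x_i^c)$, where $x^c$ is the $c$th coordinate of $x$.

We claim that, for almost every $u$, no $h=a|\phi|^2+\lambda\cdot\phi\in\mathcal H$ has $r$ distinct critical points with the same value. Consider the tuples $(u,x_1,\dots,x_r,a,\lambda)$ with distinct $x_i$, with $(a,\lambda)$ on the unit sphere, and with $v_i:=2a\phi(x_i)+\lambda\ne0$ for all $i$. They form a manifold of dimension $\dim\mathcal P+nr+P$. Impose the $nr+r-1$ equations

$$\nabla h(x_i)=0\quad(1\le i\le r),\qquad h(x_i)=h(x_1)\quad(2\le i\le r).$$

Their differentials are independent. Indeed, changing $u(x_i)$ along $v_i$ changes $h(x_i)$, and changing $J_u(x_i)$ alone changes $\nabla h(x_i)=J_\phi(x_i)^\top v_i$ arbitrarily. The solutions form a manifold of dimension $\dim\mathcal P-1$, so their projection to $\mathcal P$ is null.

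It remains to treat the case where some $v_i=0$. Then $a\ne0$ and $h=a|\phi-\phi(x_i)|^2+\text{const}$. Equal values of $h$ force $\phi(x_1)=\dots=\phi(x_r)$. These are $P(r-1)$ independent equations on $(u,x_1,\dots,x_r)$. Since $P(P+1)>n(P+2)$, their solutions also project to a null set. This proves the claim.

In particular, no $h\in\mathcal H$ is constant, which gives assumption 2.2. An analytic function on a compact analytic manifold has finitely many critical values (Souček & Souček, 1972). So every $\operatorname{Crit}h$ is finite. These sets are the fibers of an analytic subset of the compact manifold $\mathbb S^P\times\mathbb T^n$. The finite fibers of such a family have uniformly bounded cardinality, by the o-minimality of globally subanalytic sets (van den Dries, 1986). Hence $N_\phi<\infty$.

For the last assertion, consider the convex function $V(c)=\min\{\mathbb E_q|\phi|^2:\mathbb E_q\phi=c\}$ on the convex hull of $\phi(\mathbb T^n)$. The origin is an interior point, since a nonzero function $\lambda\cdot\phi$ with $p$-mean zero takes both signs. Let $\lambda$ be a subgradient of $V$ at the origin. Then $|\phi|^2-\lambda\cdot\phi\ge V(0)$ everywhere, with equality almost surely under any minimizer $q$. So $q$ is carried by critical points with a common value. By the claim, there are at most $P+1$ of them. $\square$

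### A.10 Proof of Proposition 4.6

By lemma A.1, $X_t=\mathrm{id}+\theta(t)$ is a $C^1$ diffeomorphism. Take any sequence $t_i\to T_*$. Along a subsequence, $q(t_i)$ converges weakly to a measure carried by a closed null set. Let $U$ be an open neighborhood of this set. Then $q_0(X_{t_i}^{-1}U)\to1$, while

$$\int_{X_{t_i}^{-1}U}|\det J_{X_{t_i}}|\,dx=\operatorname{vol}(U).$$

For $c>0$, the part of $X_{t_i}^{-1}U$ on which $|\det J_{X_{t_i}}|>c$ thus has volume at most $\operatorname{vol}(U)/c$. The volume of $U$ can be made arbitrarily small, and $q_0$ is absolutely continuous. So $\det J_{X_t}\to0$ in $q_0$-probability. The chain rule gives the same conclusion for $g(t)=X_t\circ g_0$.

Now suppose that $\sup_z\mathcal S_{g(t_i)}(z)$ is bounded along a sequence $t_i\to T_*$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous generator. Its distribution $q$ has $\mathcal D(q)=0$, and so has finite support if $N_\phi<\infty$. Since $p_z$ has full support in $\mathbb R^n$, the limiting generator is constant. The identity $\mathbb E_q\phi=0$ then gives a zero of $\phi$. $\square$
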